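# A Phase Transition in the Two-Step Inertial CQ Method for Linear Systems with a Dominant Singular Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-step inertial CQ method with self-adaptive step size on consistent linear systems that have one dominant singular value, the ratios of the others being bounded. Let $\kappa$ be the condition number of the matrix, $\sigma$ the relaxation parameter, and $\theta\ge0\ge\delta$ the inertial parameters. Under a checkable condition on these parameters, a randomly started run needs order $\kappa$ iterations to reach a fixed accuracy as $\kappa\to\infty$. We identify its scaling limit, a jump process, and the exact decay rate of that limit. If instead $(\sigma-1)(1+2\theta-2\delta)>1$, inertia stabilizes a zigzag, and runs attracted to it need order $\kappa^2$ iterations. For weak inertia with $\delta<0$, the two regimes meet, to first order, at $\sigma=2-2(\theta-\delta)$. The illustrative parameters of Adamu, Ogwo, Okeke and Zinsou lie in the fast regime, while those selected by their sensitivity analysis lie in the slow one.

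**MSC:** 65K10, 47J25, 37A50, 60F05

**Keywords:** Split feasibility problems; two-step inertia; Polyak step size; phase transition; scaling limit

## 1. Introduction

Given closed convex sets $\mathcal C\subseteq\mathbb R^k$, $\mathcal Q\subseteq\mathbb R^m$ and a matrix $A$, the split feasibility problem of Censor and Elfving [6] asks for a point of $\Omega=\{x\in\mathcal C:Ax\in\mathcal Q\}$. Byrne's CQ algorithm [5] applies projected gradient steps to $F(x)=\frac12\|(I-P_{\mathcal Q})Ax\|^2$. López et al. [13] removed the need to know $\|A\|$ by using a step size of Polyak type. Adamu et al. [2] combined this step size with two inertial terms.

**Algorithm 1. Two-step inertial CQ method [2]**

Given $x_{-2},x_{-1},x_0$, compute for $t\ge0$
$$w_t=x_t+\theta(x_t-x_{t-1})+\delta(x_{t-1}-x_{t-2}),\qquad x_{t+1}=P_{\mathcal C}\big(w_t-\eta_t\nabla F(w_t)\big),$$
where $\eta_t=\sigma F(w_t)/\|\nabla F(w_t)\|^2$, and $\eta_t=0$ if the gradient vanishes.

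**Remark 1.1.** Two triples $(\sigma,\theta,\delta)$ are singled out in [2]. The *prototype* $(1.5,0.25,-0.1)$ illustrates the assumptions. The *tuned* triple $(1.9,0.3,-0.05)$ is selected on a $5\times5$ example. It is then used on random matrices with entries in $(0,1)$, where the iteration count grows from 38 to 656 as the dimension grows from 100 to 1000. Such matrices have one singular value much larger than the rest. This suggests a question: *can the inertial parameters change the order of growth of the typical iteration count?*

We answer it for $\mathcal C=\mathbb R^k$ and $\mathcal Q=\{b\}$. Throughout, $\kappa$ is the condition number of $A$, so that of $AA^T$ is $\kappa^2$.

Without inertia, the residuals follow relaxed steepest descent. They zigzag when $\sigma=2$ (Akaike [3]), and relaxation is observed to produce faster, chaotic behaviour [9, 16]. The closest rigorous work we know is by He et al. [11]. They show that the worst case needs order $\kappa^2$ iterations and that their worst-case zigzag is unstable for $\sigma=1$. This leaves the rate after escape undetermined, and inertia is not part of that analysis. Rates of order $1/\kappa$ are known for step sizes that are designed to follow an arcsine law [12, 14].

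Our contributions, for matrices with one dominant singular value, are as follows.

- Under Assumption 3.1 and from a random start, the iterates on the time scale $\kappa$ converge in law to an explicit jump process. Its decay rate corresponds to
$$\frac2\kappa\left(1-\sqrt{1-\frac{\sigma}{2(1-\theta-\delta)}}\right)$$
per iteration, provided the slowest mode is present initially (Theorem 4.6).
- If $(\sigma-1)(1+2\theta-2\delta)>1$, the zigzag is attracting, and in its basin the rate has order $\kappa^{-2}$ (Theorem 4.7).
- For weak inertia with $\delta<0$, the threshold between these regimes is determined to first order (Theorem 5.2).
- On wide random matrices with entries in $(0,1)$, the prototype reaches a fixed accuracy in $O(\sqrt k)$ iterations in probability. The tuned triple needs order $k$ iterations with probability at least $0.97$ (Corollary 5.3).

Three ideas are borrowed. The link between self-maps of the upper half-plane and Cauchy laws is classical [1]. So is the stabilization of cycles by delayed terms [8, 15]. Averaging along expanding curves is a standard tool for fast–slow systems [10], and [7] obtains jump limits when the fast motion is autonomous. Here the fast motion is three-dimensional and is singularly coupled to the slow one, so we give a direct proof.

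Section 2 collects preliminaries, and Section 3 reduces the method and states the assumption. Section 4 treats the two regimes. Section 5 contains the applications, and Section 6 concludes.

## 2. Preliminaries

Let $0<\Lambda<1$, and let $B$ be symmetric with $I\preceq B\preceq\beta I$. Put
$$\mu(z)=\frac{\langle z,Bz\rangle}{\|z\|^2},\qquad g(z,\xi)=-\frac{\Lambda Bz}{\xi^2+\mu(z)},\qquad g(0,\xi)=0 .$$
Take a Poisson process on $[0,\infty)\times\mathbb R$ with intensity $d\tau\,d\xi/\pi$. Let $Y$ be the pure jump process that jumps by $g(Y_{\tau-},\xi)$ at each point $(\tau,\xi)$. Since $g(\cdot,\xi)$ has the integrable Lipschitz constant $C/(1+\xi^2)$, this defines a unique Markov process. Write $\mathsf P_\tau$ for its semigroup and
$$\mathcal Lf(z)=\frac1\pi\int_{\mathbb R}\big[f(z+g(z,\xi))-f(z)\big]\,d\xi .$$

**Lemma 2.1.**

(i) $\mathbb E\|B^{-1/2}Y_\tau\|^2\le e^{-\Lambda\tau/\sqrt\beta}\|B^{-1/2}Y_0\|^2$.

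(ii) *If $f$ is $1$-Lipschitz, then $\mathsf P_\tau f$ is $e^{C\tau}$-Lipschitz, and $\mathsf P_sf=f+s\mathcal Lf+O(s^{3/2})$ on bounded sets.*

(iii) *If $Y_0$ is not orthogonal to $\ker(B-I)$, then $\tau^{-1}\log\|Y_\tau\|\to-2(1-\sqrt{1-\Lambda})$ almost surely.*

*Proof.* (i) With $\eta=\Lambda/(\xi^2+\mu)$, a jump changes $\|B^{-1/2}z\|^2$ by $-\eta(2-\eta\mu)\|z\|^2\le-\eta\|B^{-1/2}z\|^2$. Moreover $\pi^{-1}\int\eta\,d\xi=\Lambda/\sqrt\mu$. This gives (i) and shows that $Y$ is bounded.

(ii) For the first claim, drive two copies by the same Poisson process and use Gronwall's inequality. For the second, on bounded sets
$$|\mathcal Lf(z)-\mathcal Lf(z')|\le C\int\min\{\|z-z'\|,(1+\xi^2)^{-1}\}\,d\xi\le C\|z-z'\|^{1/2}.$$
Now apply Dynkin's formula and $\mathbb E\|Y_s-Y_0\|\le Cs$.

(iii) Recall that $\int\log|1+c/\xi^2|\,d\xi=2\pi\sqrt{c_+}$. Hence a nonzero coordinate belonging to the eigenvalue $\beta_i$ satisfies
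$$\log|Y^i_\tau/Y^i_0|=-\int_0^\tau\phi(\mu(Y_s),\beta_i)\,ds+M^i_\tau,\qquad \phi(\mu,\beta_i)=2\sqrt\mu-2\sqrt{(\mu-\Lambda\beta_i)_+}.$$
The martingale $M^i$ has predictable variation at most $C\tau$, so $M^i_\tau/\tau\to0$. If $\beta_i>1$, then $\phi(\mu,\beta_i)-\phi(\mu,1)$ has a positive minimum on $[1,\beta]$. The coordinates with $\beta_i=1$ therefore dominate, $\mu(Y_\tau)\to1$, and the rate is $\phi(1,1)$. ∎

We also use two known results.

**Lemma 2.2** (Schur–Cohn test). *The real cubic $\zeta^3+b_2\zeta^2+b_1\zeta+b_0$ has all roots in the open unit disc if $|b_2+b_0|<1+b_1$ and $|b_1-b_0b_2|<1-b_0^2$.*

**Lemma 2.3** ([4]). *Let an $m\times k$ matrix have independent entries with a fixed law of mean $0$, variance $1$ and finite fourth moment. If $m/k\to\varrho\in(0,1)$, its largest and smallest singular values, divided by $\sqrt k$, tend to $1\pm\sqrt\varrho$ in probability.*

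## 3. The Method

From now on $\mathcal C=\mathbb R^k$, $\mathcal Q=\{b\}$, and
$$0<\sigma<2,\qquad\theta\ge0\ge\delta,\qquad\theta-\delta<1 .$$
Set $\lambda=\sigma/2$, $q=1-\lambda$ and $\Lambda=\lambda/(1-\theta-\delta)$.

Let $A$ have full row rank $m\ge2$. After scaling and rotating the equations, which does not affect the iterates,
$$AA^T=\operatorname{diag}(\kappa^2,B),\qquad I\preceq B\preceq\beta I,$$
and $1$ is an eigenvalue of $B$. We fix $\beta$ and let $\kappa\to\infty$. Constants $c,C$ and terms $o(1)$ are uniform in $t,m,k$, in $B$, and in the vector $z_0$ below.

Write $Ax_t-b=(y_t,z_t)\in\mathbb R\times\mathbb R^{m-1}$. Then
$$\operatorname{dist}(x_t,\Omega)^2=\kappa^{-2}y_t^2+\|B^{-1/2}z_t\|^2 .$$
Put $E_t=\operatorname{dist}(x_t,\Omega)/\operatorname{dist}(x_0,\Omega)$. We always take $z_{-2}=z_{-1}=z_0\ne0$, and by homogeneity $\|z_0\|=1$. A run starts *from rest* if $x_{-2}=x_{-1}=x_0$, and we then write $X=y_0/\|z_0\|$.

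Let $\bar z_t$ be the second block of $Aw_t-b$, and define
$$\hat z_t=\frac{z_t-\theta z_{t-1}-\delta z_{t-2}}{1-\theta-\delta},\qquad \mathbf d_t=(z_t-z_{t-1},\,z_{t-1}-z_{t-2}),\qquad \mathbf u_t=\frac{(y_t,y_{t-1},y_{t-2})}{\|\hat z_t\|}.$$
Both $z_t-\hat z_t$ and $\bar z_t-\hat z_t$ are fixed linear functions of $\mathbf d_t$. On $\mathbb R^3$ let
$$v(\mathbf u)=(1+\theta)u^1-(\theta-\delta)u^2-\delta u^3,\qquad L\mathbf u=(q\,v(\mathbf u),u^1,u^2),$$
and let $e=(1,0,0)$, $\mathbf 1=(1,1,1)$. Note that $v(\mathbf 1)=1$ and $\mathbf 1=L\mathbf 1+\lambda e$.

Put $v_t=v(\mathbf u_t)$, $\nu_t=\|\bar z_t\|^2/\|\hat z_t\|^2$ and $\mu_t=\langle\bar z_t,B\bar z_t\rangle/\|\hat z_t\|^2$. Algorithm 1 becomes
$$\begin{aligned}
\eta_t&=\lambda\frac{v_t^2+\nu_t}{\kappa^2v_t^2+\mu_t},\qquad \hat z_{t+1}=\hat z_t-\frac{\eta_tB\bar z_t}{1-\theta-\delta},\qquad \mathbf d_{t+1}=J\mathbf d_t-(\eta_tB\bar z_t,0),\\
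\mathbf u_{t+1}&=\frac{\|\hat z_t\|}{\|\hat z_{t+1}\|}\Big(L\mathbf u_t-\lambda\frac{(\nu_t-\kappa^{-2}\mu_t)v_t}{v_t^2+\kappa^{-2}\mu_t}\,e\Big).
\end{aligned}\tag{3.1}$$
Here $J(d^1,d^2)=(\theta d^1+\delta d^2,d^1)$. We use the norm $\|\mathbf d\|=\max\{\|d^1\|,\vartheta\|d^2\|\}$, with $\vartheta<1$ so close to $1$ that $\|J\|\le\vartheta$.

If $\mathbf u_t$ lies in a compact subset of $\{v\neq0\}$ and $\|\mathbf d_t\|\le\|\hat z_t\|$, then
$$\eta_t=O(\kappa^{-2}),\qquad \mathbf u_{t+1}=G(\mathbf u_t)+O\Big(\kappa^{-2}+\frac{\|\mathbf d_t\|}{\|\hat z_t\|}\Big),\qquad G(\mathbf u):=L\mathbf u-\frac{\lambda e}{v(\mathbf u)}.\tag{3.2}$$
So long steps require visits near the plane $v=0$. We call a finite sequence an *$\alpha$-orbit* if $|\mathbf u_{t+1}-G(\mathbf u_t)|\le\alpha$ at each step.

The linear part $L$ corresponds to the recurrence
$$s_{n+1}=p_1s_n-p_2s_{n-1}+p_3s_{n-2},\qquad (p_1,p_2,p_3)=q\,(1+\theta,\ \theta-\delta,\ -\delta).\tag{3.3}$$
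Let $(c_n)$ be its solution with $c_0=1$ and $c_{-1}=c_{-2}=0$. Then $L^ne=(c_n,c_{n-1},c_{n-2})$ and $v(L^{n-1}e)=c_n/q$.

If $c_j\ne0$, then for given $(s_0,s_{-1})$ exactly one $s_1$ makes the solution of (3.3), $n\ge1$, satisfy $s_{j+1}=0$. This defines a linear map $\Pi_j(s_0,s_{-1})=(s_j,s_{j-1})$.

**Assumption 3.1.**

(a) *All $c_j$, $j\ge1$, are positive, and $L$ has a simple eigenvalue $r\in(0,1)$ exceeding the moduli of its other eigenvalues.*

(b) *In some norm on $\mathbb R^2$, $\sup_{j\ge1}\|\Pi_j\|<1$.*

Under (a) we have $c_j\asymp r^j$, and $\Pi_j\to0$ geometrically. We verify the assumption in Section 5.

**Remark 3.2.** Condition (a) implies that the extrapolation is an averaging in disguise. Let $Tw=w-2F(w)\nabla F(w)/\|\nabla F(w)\|^2$, with $Tw=w$ on $\Omega$. This is the projection onto a hyperplane containing $\Omega$, and $x_{t+1}=qw_t+\lambda Tw_t$. Put $h_j=\lambda c_j/q$. The generating function of $(c_j)$ gives $\sum_{j\ge1}h_j=1$ and $\sum_{j\ge1}jh_j=1/\Lambda$. From rest,
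$$w_t=\sum_{j=1}^th_j\,Tw_{t-j}+\Big(\sum_{j>t}h_j\Big)x_0 .$$
Hence (a) gives $\Lambda<1$ and $E_t\le1$.

## 4. Convergence Analysis

Assumption 3.1 is in force through Theorem 4.6.

We first construct an invariant cone. Let $\ell_*$ be the left eigenvector of $L$ for $r$ with $\ell_*(e)=1$. The closed convex hull $\mathcal D$ of $\{r^{-j}L^je\}_{j\ge0}$ is compact, and $v>0$ on it. Choose a norm on $\ker\ell_*$ in which $L/r$ is a strict contraction, and a small closed ball $\mathcal B$ in this norm. The convex cone $\mathcal K$ over $\mathcal D+\mathcal B$ satisfies
$$L(\mathcal K\setminus0)\subset\operatorname{int}\mathcal K,\qquad v(d)\asymp|d|\ \text{ on }\mathcal K .$$
The directions of all $L^je$, and of $\mathbf 1=\lambda\sum_jL^je$, lie in a compact subset of $\operatorname{int}\mathcal K$.

Let $\Sigma$ be the compact convex set of linear functionals $\ell$ with $\ell\ge0$ on $\mathcal K$ and $\ell(\mathbf 1)=1$. It contains $v$ in its relative interior. Define
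$$\psi(\mathbf u,d)=\min_{\ell\in\Sigma}\frac{\ell(d)}{1+\ell(\mathbf u)^2}.$$

**Lemma 4.1.** *If $v(\mathbf u)\neq0$ and $d\in\mathcal K\setminus0$, then $d^+=DG(\mathbf u)d$ lies in $\operatorname{int}\mathcal K$, and $\psi(G\mathbf u,d^+)>\psi(\mathbf u,d)$.*

*Proof.* Write $V=v(\mathbf u)$ and $\psi=\psi(\mathbf u,d)$. The first claim follows from $d^+=Ld+\lambda V^{-2}v(d)e$. So we may assume $\psi>0$.

For $\ell\in\Sigma$, put $p=\lambda\ell(e)\in(0,1)$. Then $\ell\circ L=(1-p)\ell_1$ with $\ell_1\in\Sigma$, and $\ell(G\mathbf u)=(1-p)\ell_1(\mathbf u)-p/V$. By convexity,
$$\ell(d^+)=(1-p)\ell_1(d)+p\frac{v(d)}{V^2}\ge\psi\big[(1-p)(1+\ell_1(\mathbf u)^2)+p(1+V^{-2})\big]\ge\psi\,\big(1+\ell(G\mathbf u)^2\big).$$

Equality would force $v(d)=\psi(1+V^2)$ and $\ell_1(\mathbf u)=-1/V$. The nonnegative concave function $\ell\mapsto\ell(d)-\psi(1+\ell(\mathbf u)^2)$ would then vanish at the interior point $v$, and hence on all of $\Sigma$. This makes $\ell(\mathbf u)$ constant on $\Sigma$. Thus $V=-1/V$, which is impossible. ∎

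**Lemma 4.2.** *There is $C_0$ such that, along every $1$-orbit starting in $\pm\mathcal K$, $|v(\mathbf u_t)|\le1$ implies $|L\mathbf u_t|\le C_0$.*

*Proof.* At the first such time, $\mathbf u_t=L^t\mathbf u_0+O(1)$ with $L^t\mathbf u_0\in\pm\mathcal K$. So $\mathbf u_t=O(1)$.

Let $t$ and $t+j$ be consecutive such times. Let $(s_0,s_{-1})$ be the first two coordinates of $\mathbf u_t$, and take $s_1$ as in the definition of $\Pi_j$. For some real $U$,
$$\mathbf u_{t+j}=L^{j-1}(s_1,s_0,s_{-1})+UL^{j-1}e+O(1).$$
The functional $v$ annihilates the first term. Since $L^{j-1}e\in\mathcal K$, the second term is therefore $O(1)$. So the first two coordinates of $\mathbf u_{t+j}$ are $\Pi_j(s_0,s_{-1})+O(1)$. They stay bounded by Assumption 3.1(b). ∎

**Lemma 4.3.** *Let $\mathcal F$ be a compact family of holomorphic maps $\mathbf u:\{|w|<2\}\to\mathbb C^3$, real on the real axis, with $\operatorname{Im}\mathbf u(w)\in\operatorname{int}\mathcal K$ for $\operatorname{Im}w>0$. If $w$ is uniform on $[-1,1]$, then $V_n(w)=v(G^n\mathbf u(w))$ converges in law to the standard Cauchy distribution, uniformly on $\mathcal F$.*

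*Proof.* For some $\ell_n\in\Sigma$,
$$V_n=\sum_{j=1}^nh_j\Big(-\frac1{V_{n-j}}\Big)+\Big(\sum_{j>n}h_j\Big)\ell_n(\mathbf u).$$
Closed hyperbolic discs about $i$ in the upper half-plane are Euclidean discs, and they are invariant under $V\mapsto-1/V$. So for $w$ in a compact subset of the upper half-disc, all $V_n(w)$ lie in one such disc.

Any limit of time-shifted sequences, with shifts tending to infinity, solves $V_n=-\sum_{j\ge1}h_j/V_{n-j}$ for all $n\in\mathbb Z$ within this disc. Among all such solutions, choose one that maximizes the hyperbolic distance of $V_0$ from $i$. Strict convexity and $h_j>0$ give $-1/V_{-j}=V_0$ for all $j\ge1$. The equation for $n=-1$ then gives $V_{-1}=V_0$, so $V_0=i$. Hence $V_n\to i$ locally uniformly in the upper half-disc, uniformly on $\mathcal F$.

The function $f_n=(V_n-i)/(V_n+i)$ is meromorphic, is bounded by $1$ in the upper half-disc, and is unimodular on the real axis. Moving the contour to the upper unit semicircle gives $\int_{-1}^1f_n^l\,dw\to0$ for every $l\ge1$. So $f_n$ becomes uniform on the unit circle, which is the claim. ∎

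We now return to finite $\kappa$ and to runs from rest. The state $\mathbf s_t=(\mathbf u_t,\hat z_t,\mathbf d_t)$ is a function of $X$, which ranges over a fixed bounded set. Primes denote $d/dX$. At a real state, displacements are measured by
$$|\dot{\mathbf s}|=|\dot{\mathbf u}|+|\dot{\mathbf z}|,\qquad |\dot{\mathbf z}|:=\big(\|\dot{\hat z}\|+\|\dot{\mathbf d}\|\log\kappa\big)/\|\hat z\| .$$
We extend (3.1) holomorphically by reading inner products as bilinear forms.

Put $\xi_*(z)^2=\|(\mu(z)I-\Lambda B)z\|/\|z\|\in[1-\Lambda,2\beta]$. Let $\mathcal G_t(a)$ be the set of $X$ for which
$$\hat z_s\ne0\quad\text{and}\quad\operatorname{dist}\big(\kappa v_s,\{0,\pm\xi_*(\hat z_s)\}\big)\ge a\qquad\text{for all }s<t .$$

**Lemma 4.4.** *Fix $a>0$ and $M\ge1$; constants may depend on them. For large $\kappa$ and $X\in\mathcal G_t(a)$:*

(i) *$\hat z_t\ne0$, $\nu_t\le C$, and either $|v_t|\le C$ or $|v_t|\le Cr^j/|v_{t-j}|$ for some $j\ge1$.*

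*If also $|v_t|\le M$, then with $\Delta=|v_t'|$:*

(ii) *$|\mathbf u_t|\le C$, $\|\mathbf d_t\|\le\|\hat z_t\|/\log\kappa$, $|\mathbf s_t'|\le C\Delta$ and $\Delta\ge ce^{ct/\log\kappa}$. Moreover, $\mathbf u_t'/v_t'$ lies in a fixed compact subset of $\operatorname{int}\mathcal K$.*

(iii) *The state is holomorphic on $\{X+\zeta:|\zeta|\le c/\Delta\}$, where*
$$\mathbf s_t(X+\zeta)=\mathbf s_t(X)+\zeta\,\mathbf s_t'(X)+O(|\zeta|^2\Delta^2).$$
*The real points of this disc belong to $\mathcal G_t(a/2)$.*

*Proof.* Fix a large $N$. We divide the orbit into stages of two kinds. Inductively, $\|\mathbf d\|\le\|\hat z\|/\log\kappa$ at the start of each stage, and we rescale so that $\|\hat z\|=1$ there. We show that the derivative of each stage maps the cone
$$\Gamma=\{\dot{\mathbf s}:|\dot{\mathbf z}|\le N^2\psi(\mathbf u,\dot{\mathbf u})\}$$
into the interior of the next cone or of its negative, with a uniform margin. We also show that it multiplies $\psi$ by at least some $\rho>1$.

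*Step 1: ordinary stages.* If $|v_s|\ge N^{-3}$, the stage is a single iteration. A run of such stages starts at time $0$ or at the end of an excursion (Step 2). In both cases it starts in $\pm\mathcal K$ with $|\mathbf u|\le CN$. Since $\mathbf u_{s+1}=L\mathbf u_s+O(N^3)$, it stays in $|\mathbf u|\le CN^3$.

On a complex ball of fixed radius, the stage map differs by $o(1)$ from $(\mathbf u,\hat z,\mathbf d)\mapsto(G\mathbf u,\hat z,J\mathbf d)$. By Cauchy's estimates, so does its derivative. The claims about $\Gamma$ and $\psi$ now follow from Lemma 4.1 and compactness. The bound on $\mathbf d$ persists, and the run is a $1$-orbit.

*Step 2: excursions.* Suppose $|v_s|<N^{-3}$. Constants in this step do not depend on $N$. Lemma 4.2 gives $|L\mathbf u_s|\le C_0$. Work on the complex neighbourhood $|\dot{\mathbf u}|\le c|v_s|$, $|\dot{\mathbf z}|\le c$, and write $\xi=\kappa v(\mathbf u)$. There (3.1) gives
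$$\hat z_{s+1}=\hat z+g(\hat z,\xi)+o(1),\qquad \mathbf u_{s+1}=(1+o(1))Ue+O(1),$$
where $U=U(\xi,\hat z)$ satisfies
$$(\lambda\kappa/U)^2=\xi^2+2(1-\Lambda)\mu(\hat z)+\xi_*(\hat z)^4\xi^{-2}.$$
At the real centre, $\|\hat z+g\|\ge1-\Lambda$, so these maps are holomorphic for small $c$. The definition of $\mathcal G_t(a)$ gives
$$|U|\asymp1/|v_s|,\qquad|\xi\,\partial_\xi\log U|\asymp1 .$$

Let $n=O(\log\kappa)$ be the least integer with $|U|r^n\le N$ at the centre. The stage ends at time $s+1+n$. By induction on $j\le n$,
$$\mathbf u_{s+1+j}=(1+o(1))UL^je+O(1).\tag{4.1}$$
Indeed, (4.1) gives $|v_{s+1+j}|\ge cN$. So the step size is $O(\kappa^{-2})$, the quantities $\mathbf d,\nu,\mu$ stay bounded, and the nonlinear term in (3.1) is $O(1)$. In particular, the real end state has $\mathbf u\in\pm\mathcal K$ and $|\mathbf u|\asymp N$.

At the end, $\|\mathbf d\|\le\vartheta^n(\|\mathbf d_s\|+C|\eta_s|)+O(\kappa^{-2})$. Here $r^n\asymp N|v_s|\le N^{-2}$ and $|\eta_s|\le C\min\{1,(\kappa v_s)^{-2}\}$. Considering $|v_s|\le\kappa^{-1/2}$ and $|v_s|>\kappa^{-1/2}$ separately, we get $\vartheta^n|\eta_s|\log\kappa=o(1)$. So the bound on $\mathbf d$ is restored when $N$ is large.

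For $\dot{\mathbf s}\in\Gamma$ we have $N|\dot{\mathbf z}|\le C|\dot{\mathbf u}|/|v_s|$. Cauchy's estimates therefore give
$$\dot{\mathbf u}_{\rm end}=(\xi\partial_\xi\log U)\frac{v(\dot{\mathbf u})}{v_s}\,UL^ne+O\Big(\frac{|\dot{\mathbf u}|}{|v_s|}\Big),\qquad|\dot{\mathbf z}_{\rm end}|=O\Big(\frac{|\dot{\mathbf u}|}{|v_s|}\Big).$$
The main term has size $\asymp N|\dot{\mathbf u}|/|v_s|$. So, after a possible change of sign, $\psi_{\rm end}\asymp|\dot{\mathbf u}|/(N|v_s|)$. For large $N$ this proves the claims about $\Gamma$ and $\psi$.

Now fix $N$ with $cN>M$, so that every time with $|v_t|\le M$ starts a stage. Since $\mathbf s_0'=(\mathbf 1,0,0)$ and each stage lasts $O(\log\kappa)$ iterations, (i) and (ii) follow.

*Step 3: nonlinear terms.* Let $\Phi_i$ be the map of stage $i$. At its start, let $D_i=\mathbf s'$ and $r_i=\min\{1,|v|\}$. We have shown that $\Phi_i$ is holomorphic and bounded on a ball of radius $cr_i$, and that
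$$|D_{i+1}|\asymp|D_i|/r_i,\qquad|D_l|\ge c\rho^{l-i}|D_i|\quad(l\ge i).\tag{4.2}$$
Moreover,
$$\|D\Phi_{l-1}\cdots D\Phi_i\|\le C|D_l|/|D_i|.\tag{4.3}$$
To see this, take a real unit vector $\dot{\mathbf s}$. Both vectors $D_i\pm c|D_i|\dot{\mathbf s}$ lie in the same cone as $D_i$. Their images lie in one cone and add up to $2D_l$. On that cone, the norm is comparable to the linear functional $\pm v(\dot{\mathbf u})$. So both images are $O(|D_l|)$, which gives (4.3).

Let $H_i$ be the displacement at the start of stage $i$ when $X$ is replaced by $X+\zeta$. Suppose $|H_i|\le2|\zeta||D_i|$ for $i<l$. If $|\zeta|\Delta$ is small, (4.2) keeps $H_i$ within half the radius of the ball above. Thus
$$H_{i+1}=D\Phi_iH_i+O(|\zeta|^2|D_{i+1}|^2).$$
By (4.2) and (4.3),
$$|H_l-\zeta D_l|\le C|\zeta|^2|D_l|\sum_{i<l}|D_{i+1}|\le C|\zeta|^2|D_l|^2 .$$
This closes the induction and proves the expansion.

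At the start of each earlier excursion, $v_s$ and $\hat z_s$ change by relative amounts $O(|\zeta|\Delta)$. At all other times $|v_s|\ge c$. Hence the real points of the disc lie in $\mathcal G_t(a/2)$. ∎

Let $X$ be uniform on a compact interval $I_0$. By Remark 3.2, all $\hat z_t$ lie in a fixed ball. For $|\bar v|\le1$ define
$$S_t(\bar v,\varphi)=\frac1{|I_0|}\sum_{X\in I_0\cap\mathcal G_t(a),\ v_t=\bar v}\frac{\varphi(\hat z_t)}{|v_t'|}.$$
This is the density of $v_t$ on $\mathcal G_t(a)$, weighted by $\varphi(\hat z_t)$.

**Lemma 4.5.** *For large $\kappa$ we have $S_t(\bar v,1)\le C_a$ and $\mathbb P(\mathcal G_t(a),|v_t|>M)\le C_a/M$. Suppose $0\le\varphi\le1$ and $|\varphi(z')-\varphi(z)|\le C_1\|z'-z\|/\|z\|$ on the ball above. Then, uniformly over such $\varphi$, $t\ge\sqrt\kappa$ and $|\bar v|\le\kappa^{-1/2}$,*
$$\frac1\pi\mathbb E[\varphi(\hat z_t);\mathcal G_t(4a)]-o(1)\le S_t(\bar v,\varphi)\le\frac1\pi\mathbb E\varphi(\hat z_t)+o(1).\tag{4.4}$$

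*Proof.* Fix a small $\omega>0$. By Lemma 4.4, each root in the sum lies in a component of $\{|v_t-\bar v|<\omega\}$ of length $2\omega(1+O(\omega))/|v_t'|$. Distinct roots give disjoint components, which proves the first bound. The second follows by summing it over $j$ in Lemma 4.4(i).

Let $W$ be the union of these components. For $t\ge\sqrt\kappa$ their lengths are $o(1)$, so the endpoints of $I_0$ have a negligible effect. Thus
$$2\omega S_t(\bar v,\varphi)=\mathbb E[\varphi(\hat z_t);W]+O(\omega^2)+o(1).\tag{4.5}$$
By Lemma 4.4(iii), up to probability $o(1)$,
$$\mathcal G_t(2a)\cap\{|v_t-\bar v|<\omega\}\subset W\subset\mathcal G_t(a/2)\cap\{|v_t-\bar v|<\omega\}.$$

We claim that for any $a',\alpha>0$ and large $\kappa$ there is a set $Z$ such that $\mathcal G_t(a')\subset Z\subset\mathcal G_t(a'/2)$ up to probability $O(\alpha)$, and
$$\mathbb E[\varphi(\hat z_t);Z,\ |v_t-\bar v|<\omega]=\tfrac2\pi\arctan\omega\cdot\mathbb E[\varphi(\hat z_t);Z]+O(\alpha).\tag{4.6}$$

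Choose $M$ with $C_{a'}/M\le\alpha$. Put $s=t-n$, with $n$ fixed below. For each $X\in I_0\cap\mathcal G_s(a')$ with $|v_s|\le M$, take the dyadic interval containing $X$ whose length lies in $(\omega'/2,\omega']/|v_s'(X)|$. The maximal intervals among these are disjoint. Let $Z$ be their union.

For small $\omega'$, Lemma 4.4 shows that each interval lies in $\mathcal G_s(a'/2)$ and that $\varphi(\hat z_s)$ varies by at most $\alpha$ on it. Parametrize the interval affinely by $[-1,1]$, so that $v_s$ increases. On $|w|<2$, the derivative of $\mathbf u_s$ differs by a relative error $O(\omega')$ from a real vector of size $\asymp\omega'$ lying well inside $\mathcal K$. Integrating vertically shows that these curves belong to a compact family as in Lemma 4.3, independent of $n$ and $\kappa$.

Choose $n$ so that the law of $V_n$ is within $\alpha$ of the Cauchy law on all intervals, for every curve in this family. For this $n$ and $j\le n$, we have $v_{s+j}-V_j\to0$ and $\|\hat z_{s+j}-\hat z_s\|/\|\hat z_s\|\to0$ in probability, uniformly over the intervals. Indeed, along any subsequence we may assume that the curves converge. The limit functions $V_0,\dots,V_n$ have finitely many zeros in $[-1,1]$, and (3.2) applies away from them. This proves the claim.

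Use the claim in (4.5), with $a'=a/2$ for the upper bound and $a'=4a$ for the lower bound. Letting $\kappa\to\infty$, then $\alpha\to0$, then $\omega\to0$ gives (4.4). ∎

**Theorem 4.6** (fast regime). *Let Assumption 3.1 hold. Start from rest, with $z_0$ a deterministic unit vector and $X$ a random variable with a fixed density. Let $Y_0=z_0$, fix $\tau>0$, and put $n=\lfloor\tau\kappa\rfloor$. As $\kappa\to\infty$, uniformly in $m,k,B,z_0$:*

(i) *$\mathbb Ef(z_n)-\mathbb Ef(Y_\tau)\to0$, uniformly over $1$-Lipschitz $f$ with $|f|\le1$;*

(ii) *$\mathbb E[E_n^2]\le e^{-\Lambda\tau/\sqrt\beta}+o(1)$.*

*If $B$ and $z_0$ are fixed and $z_0$ is not orthogonal to $\ker(B-I)$, then for every $\alpha>0$,*
$$\lim_{\tau\to\infty}\limsup_{\kappa\to\infty}\mathbb P\Big(\Big|\frac{\log E_{\lfloor\tau\kappa\rfloor}}{\tau}+2\big(1-\sqrt{1-\Lambda}\big)\Big|>\alpha\Big)=0.\tag{4.7}$$

*Proof.* By approximating the density in $L^1$ by step functions, we may take $X$ uniform on a compact interval. Below, constants in $O(a)$ are independent of $a$, and $o(1)$ refers to fixed $a$.

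We first bound the probability of leaving $\mathcal G_t(a)$. For each $\xi$, apply (4.4) with $\bar v=\xi/\kappa$ to a Lipschitz cutoff of $\operatorname{dist}(\xi,\{0,\pm\xi_*(z)\})$ that equals $1$ on $[0,a]$ and $0$ beyond $2a$. Integration in $\xi$ gives
$$\mathbb P\big(\mathcal G_t(a)\setminus\mathcal G_{t+1}(a)\big)\le(12a/\pi+o(1))/\kappa\qquad(t\ge\sqrt\kappa).$$
Each earlier time contributes at most $C_a/\kappa$. Hence
$$\mathbb P(\mathcal G_n(a)^c)\le4a\tau+o(1).\tag{4.8}$$

On $\mathcal G_t(a)$, the increment $\hat z_{t+1}-\hat z_t$ is $O(\kappa^{-2})$ when $|v_t|>1$. When $|v_t|\le1$, (3.1) and Lemma 4.4(ii) show that it equals
$$g(\hat z_t,\xi)+o\big((1+\xi^2)^{-1}\big)+O(\kappa^{-2}),\qquad\xi=\kappa v_t .$$

For Lipschitz $f$, the function $z\mapsto f(z+g(z,\xi))-f(z)$ is Lipschitz and is bounded by $C/(1+\xi^2)$ on our ball. Apply (4.4) to its positive and negative parts for $|\xi|\le R$. Use $S_t\le C_a$ for $|\xi|>R$, and let $R\to\infty$. With (4.8), this gives
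$$\kappa\,\mathbb E[f(\hat z_{t+1})-f(\hat z_t);\mathcal G_t(a)]=\mathbb E[\mathcal Lf(\hat z_t);\mathcal G_t(a)]+O(a)+o(1)\tag{4.9}$$
for $\sqrt\kappa\le t<n$. For $t<\sqrt\kappa$, the left side is bounded by a constant depending on $a$.

Put $f_t=\mathsf P_{(n-t)/\kappa}f$. By Lemma 2.1(ii), these functions are uniformly Lipschitz, and $f_t=f_{t+1}+\kappa^{-1}\mathcal Lf_{t+1}+O(\kappa^{-3/2})$. Apply (4.9) to $f_{t+1}$, sum over $t$, and use (4.8) for the discarded sets. We obtain
$$\mathbb Ef(\hat z_n)=\mathbb Ef(Y_\tau)+O(a)+o(1).$$
Now let $a\to0$.

By (4.8) and Lemmas 4.4 and 4.5, both $z_n-\hat z_n$ and $y_n/\kappa$ tend to $0$ in probability. This proves (i), and shows that $E_n-\|B^{-1/2}z_n\|/\|B^{-1/2}z_0\|\to0$ in probability. Since $E_n\le1$, Lemma 2.1 gives (ii) and (4.7). ∎

We now drop Assumption 3.1. Call a compact set in $\mathbb R^3$ *trapped* if, for some $\alpha>0$, all $\alpha$-orbits starting in it remain in one compact subset of $\{v\ne0\}$.

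**Theorem 4.7** (slow regime).

(i) *If $\mathbf u_0$ lies in a fixed trapped set, then for large $\kappa$ and all $t\ge0$,*
$$\tfrac12e^{-Ct/\kappa^2}\le E_t\le2e^{-ct/\kappa^2}.\tag{4.10}$$

(ii) *If $(\sigma-1)(1+2\theta-2\delta)>1$, then $G$ has an attracting two-cycle, and every compact subset of its open basin is trapped.*

*Proof.* (i) Induction with (3.1) and (3.2) gives $\eta_t=O(\kappa^{-2})$ and $\|\mathbf d_t\|=O(\kappa^{-2})\|\hat z_t\|$, and shows that $(\mathbf u_t)$ is an $\alpha$-orbit. Also $\eta_t\ge\lambda\kappa^{-2}$. Each step therefore multiplies $\|B^{-1/2}\hat z_t\|$ by a factor in $[1-C\kappa^{-2},1-c\kappa^{-2}]$. Finally, $\operatorname{dist}(x_t,\Omega)=(1+o(1))\|B^{-1/2}\hat z_t\|$.

(ii) Put $K=1+2\theta-2\delta$ and $u_*^2=\lambda/(K(1+qK))$. Then $G$ interchanges the points $\pm u_*(1,-1,1)$. Its derivative is the same at both points, with characteristic polynomial
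$$\zeta^3-\gamma(1+\theta)\zeta^2+\gamma(\theta-\delta)\zeta+\gamma\delta,\qquad\gamma=2q+1/K .$$
The hypothesis is equivalent to $\gamma<1$, which is the first inequality of Lemma 2.2. The second holds because
$$0\le\gamma(\theta+|\delta|)-\gamma^2|\delta|(1+\theta)<1-\gamma^2\delta^2 .$$
So $G$ is a contraction near the cycle in a suitable norm. A compact subset of the basin enters this neighbourhood within a bounded number of steps. Both properties persist for $\alpha$-orbits when $\alpha$ is small. ∎

## 5. Applications

Two identities help to verify Assumption 3.1. Put $p=p_2/p_1$. Multiplying the characteristic polynomial of (3.3) by $\zeta+p$ gives
$$c_j=(p_1-p)c_{j-1}+(p_3-pp_2)c_{j-3}+pp_3c_{j-4}\qquad(j\ge2).\tag{5.1}$$
If these three coefficients are positive, then (a) holds. Indeed, the Perron–Frobenius theorem gives a simple dominant root, which is the only positive root. It is below $1$ because the cubic equals $\lambda>0$ at $1$.

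Next, let $A_1=p_3s_{-1}-p_2s_0$ and $A_2=p_3s_0$. Then $s_{n+1}=s_1c_n+A_1c_{n-1}+A_2c_{n-2}$ for $n\ge0$. If $s_{j+1}=0$ with $j\ge2$, then for $i\in\{0,1\}$,
$$c_js_{j-i}=A_1(c_jc_{j-2-i}-c_{j-1}c_{j-1-i})+A_2(c_jc_{j-3-i}-c_{j-2}c_{j-1-i}).$$
So if $C_-\rho_-^n\le c_n\le C_+\rho_+^n$ for all $n\ge0$, then
$$|s_{j-i}|\le\frac{C_+^2}{C_-}\Big(|A_1|+\frac{|A_2|}{\rho_+}\Big)\rho_+^{-2-i}\Big(\frac{\rho_+^2}{\rho_-}\Big)^j.\tag{5.2}$$

### 5.1. The two parameter triples

**Proposition 5.1.** *The prototype $(1.5,0.25,-0.1)$ satisfies Assumption 3.1, with $\Lambda=15/17$. For the tuned triple $(1.9,0.3,-0.05)$ and large $\kappa$, every run from rest with $1/16\le|X|\le16$ satisfies (4.10).*

*Proof.* For the prototype, (5.1) reads $c_j=0.0325c_{j-1}+0.0005c_{j-3}+0.007c_{j-4}$, so (a) holds. The first values are
$$c_0=1,\qquad c_1=0.3125,\qquad c_2=0.01015625,\qquad c_3=0.000830078125 .$$
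Induction gives $0.034\,(0.29)^n\le c_n\le1.05\,(0.3)^n$.

Use the norm $\max\{|s_0|,|s_{-1}|/3.5\}$. On its unit ball, $|A_1|\le0.175$ and $|A_2|\le0.025$. So (5.2) gives $\|\Pi_j\|\le0.87$ for $j\ge4$. The remaining maps are
$$\Pi_1=\frac1{25}\begin{pmatrix}7&-2\\25&0\end{pmatrix},\qquad\Pi_2=\frac1{65}\begin{pmatrix}-1&-14\\15&-50\end{pmatrix},\qquad\Pi_3=\frac1{425}\begin{pmatrix}-37&2\\-1145&-30\end{pmatrix}.$$
Each has norm below $0.85$, so (b) holds.

For the tuned triple, $(\sigma-1)K=1.53$. By Theorem 4.7 and the oddness of $G$, it suffices to show that $X\mathbf 1$ is attracted to the two-cycle for $1/16\le X\le16$.

Along its $G$-orbit, let $a_t$ and $V_t$ be $(-1)^t$ times the first coordinate and the value of $v$, respectively. Thus $(a_0,a_{-1},a_{-2})=(X,-X,X)$, $V_0=X$, and
$$V_t=1.3a_t+0.35a_{t-1}+0.05a_{t-2},\qquad a_{t+1}=0.95/V_t-0.05V_t .$$
Eliminating $a_t$ from $V_{t+1}$ gives
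$$V_{t+1}=\frac{1.235}{V_t}+\frac{531}{2600}V_t-\frac{23a_{t-1}+7a_{t-2}}{520}.\tag{5.3}$$

For $V_t>0$, the first two terms have sum greater than $1$. So $a_{t-1},a_{t-2}\le R$ implies $V_{t+1}\ge1-3R/52$. Also $a_{t+1}\le1/V_t$. By induction, $a_t\le16$ for all $t$, and $V_t\ge1/13$ for $t\ge1$.

It follows that $R=\limsup a_t$ satisfies $R\le13$ and $R(1-3R/52)\le1$. Hence $R<1.07$, and $V_t\ge0.93$ for large $t$.

Let $V_*=Ku_*>1.22$, $H_t=V_t-V_*$ and $\gamma_t=0.05+0.95/(V_tV_*)$. For large $t$ we have $0<\gamma_t<0.9$. Since $a_{t+1}-u_*=-\gamma_tH_t$, (5.3) becomes
$$H_{t+1}=\Big(\frac7{26}-1.3\gamma_t\Big)H_t+\frac{23\gamma_{t-2}H_{t-2}+7\gamma_{t-3}H_{t-3}}{520}.$$
The absolute values of the coefficients sum to less than $0.96$. Therefore $H_t\to0$ and $a_t\to u_*$. ∎

### 5.2. The threshold for weak inertia

**Theorem 5.2.** *Fix $q_0>0$, $\theta_0\ge0$, $\delta_0<0$ and $R>1$. Let*
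$$(\sigma,\theta,\delta)=(2-2\varepsilon q_0,\ \varepsilon\theta_0,\ \varepsilon\delta_0).$$
*For each sufficiently small $\varepsilon>0$:*

(i) *if $q_0>\theta_0-\delta_0$, the conclusions of Theorem 4.6 hold;*

(ii) *if $q_0<\theta_0-\delta_0$, then for large $\kappa$ every run from rest with $1/R\le|X|\le R$ satisfies (4.10).*

*Proof.* (i) The coefficients in (5.1) are positive, of orders $\varepsilon$, $\varepsilon^2$ and $\varepsilon^3$. So (a) holds.

Put $\rho=\varepsilon^{2/3}$. Since $c_1\asymp\varepsilon$ and $c_2\asymp\varepsilon^2$, (5.1) gives $c\rho(c\rho)^n\le c_n\le(C\rho)^n$. For bounded $(s_0,s_{-1})$ we have $A_1,A_2=O(\rho^3)$. Thus (5.2) gives $|s_{j-i}|\le C^j\rho^{j-1-i}$ for $j\ge2$.

Directly, $s_1=O(\varepsilon)$ when $j=1$, and $s_1=-(A_1c_1+A_2)/c_2=O(1)s_0+O(\varepsilon)s_{-1}$ when $j=2$. So, uniformly in $j$, the lower left entry of $\Pi_j$ is $O(1)$ and its other entries are $O(\rho)$. Condition (b) holds in the norm $\max\{|s_0|,\sqrt\rho\,|s_{-1}|\}$.

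(ii) Let $u_t$ be the first coordinate of an $\varepsilon^2$-orbit from $X\mathbf 1$. As long as $|\log|u_t||\le\log R+2$, we have $u_{t+1}=-1/u_t+O(\varepsilon)$. For $t\ge2$ this gives
$$v(\mathbf u_t)=u_t+(\theta-\delta)(u_t+1/u_t)+O(\varepsilon^2).$$
Consequently,
$$\log|u_{t+1}|=-\log|u_t|-(\theta-\delta)(1+u_t^{-2})-q(1+u_t^2)+O(\varepsilon^2).$$
Applying this twice yields
$$\log|u_{t+2}|=\log|u_t|-\varepsilon(\theta_0-\delta_0-q_0)(u_t^2-u_t^{-2})+O(\varepsilon^2).$$
So $|\log|u_t||$ changes by $O(\varepsilon)$ in one step, and decreases over two steps whenever it exceeds $\log R$. It therefore never exceeds $\log R+1$. The initial set is trapped, and Theorem 4.7(i) applies. ∎

For small $\varepsilon$, these parameters satisfy Assumption 3.1 of [2]. The transition thus occurs inside the region considered there. The tuned triple itself lies slightly outside that region.

### 5.3. Random matrices with positive entries

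**Corollary 5.3.** *Let $A$ have independent entries uniform on $(0,1)$, with $m/k\to\varrho\in(0,1/2)$. Let $b=Ax_*$, where $x_*$ is standard Ga independent of $A$, and start from rest at $0$. There are $c,C>0$, depending only on $\varrho$, such that $c\sqrt k\le\kappa\le C\sqrt k$ with probability tending to $1$, and:*

(i) *for the prototype, $\limsup_{k\to\infty}\mathbb E[E^2_{\lfloor\tau\kappa\rfloor}]\le e^{-c\tau}$ for every $\tau>0$;*

(ii) *for the tuned triple and large $k$, with probability at least $0.97$ we have $E_t\ge\frac12e^{-Ct/k}$ for all $t$.*

*Proof.* Let $\varsigma_1\ge\dots\ge\varsigma_m$ be the singular values of $A$. Let $A_0$ be obtained by subtracting $\frac12$ from each entry. The following estimates hold with probability tending to $1$.

Lemma 2.3 gives $\varsigma_2\le\|A_0\|\le C\sqrt k$, and hence $\varsigma_1\sim\frac12\sqrt{mk}$. Differences of disjoint pairs of columns, divided by $\sqrt2$, form an $m\times\lfloor k/2\rfloor$ matrix $\tilde A$ with independent centred entries. Since $AA^T\succeq\tilde A\tilde A^T$, the same lemma gives $\varsigma_m\ge c\sqrt k$. So $\beta$ is bounded and $\kappa\asymp\sqrt k$.

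Best rank-one approximation gives
$$\|A_0\|_F^2-2\|A_0\|^2\le\sum_{i\ge2}\varsigma_i^2\le\|A_0\|_F^2\sim mk/12 .$$
In singular coordinates, the initial residual is $(\varsigma_i\chi_i)_i$ with independent standard Gaussians $\chi_i$. So, given $A$ and $z_0$, the variable $X$ is centred Gaussian with variance $3+o(1)$. Its law converges to $N(0,3)$ in total variation.

Now (i) follows from Theorem 4.6(ii) and Proposition 5.1. Part (ii) follows from Proposition 5.1, because $N(0,3)$ gives mass greater than $0.971$ to $\{1/16\le|X|\le16\}$. ∎

## 6. Conclusion

For linear systems with one dominant singular value, the parameters of the two-step inertial CQ method can decide whether a typical run takes order $\kappa$ or order $\kappa^2$ iterations. Under Assumption 3.1, the only effect of inertia on the scaling limit is to replace $\sigma$ by $\sigma/(1-\theta-\delta)$. The stability of the zigzag depends instead on $\theta-\delta$. A negative second inertial parameter therefore lowers the fast rate and also moves the method towards the slow regime.

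The fast-regime result lets $\kappa\to\infty$ at fixed accuracy, and makes no claim about $t\to\infty$ for a fixed matrix. We have not located the exact boundary for strong inertia, and we do not know whether Assumption 3.1(b) is needed. Active constraints, including the balls in the experiments of [2], are not covered.
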